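# The Price of a Non-Robust Loss When Training With Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Under simple non-uniform label noise, strictly proper and robust loss functions both preserve accuracy asymptotically. We determine how much data this takes for one-hidden-layer ReLU networks with weight decay, when the clean classes are linearly separable with a fixed margin. For convex, classification-calibrated margin losses of polynomial growth there is a dichotomy. If the loss is robust, in the sense that its clean and noisy point-wise risks share a minimiser, the clean error after $n$ observations is $O(n^{-1/2})$. Otherwise the worst-case error is $\Theta(1/\log^* n)$, where $\log^*$ is the iterated logarithm. Reaching error $\varepsilon$ then takes a sample whose size is a tower of exponentials of height $\Theta(1/\varepsilon)$. The second case includes cross-entropy and the Brier score at every positive noise level. The lower bound holds even if the weight decay and a monotone recalibration are chosen with knowledge of the clean distribution.

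## 1 Introduction and preview of contribution

Annotators make mistakes, and they make more of them on some inputs than on others. One can respond by keeping a strictly proper loss, such as cross-entropy, and regularising the model. One can also switch to a robust loss, whose risk minimiser is unaffected by the noise (Ghosh et al., 2015, 2017).

Olmin and Lindsten (2022) compare these options under simple non-uniform noise. They prove that the noisy and clean conditional distributions have the same decision boundaries, so a strictly proper loss is asymptotically robust in accuracy. They also show that neither option guarantees calibration, and observe that both can overfit. From this they argue that theory gives no reason to prefer an arbitrary robust loss. They also offer the result on decision boundaries as an explanation for the noise tolerance of regularised training.

We ask how far that result can be strengthened towards a finite-sample guarantee. We use the architecture of their introductory example, a ReLU network with one hidden layer, and an easy clean problem, a halfspace with a margin.

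Earlier work does not settle this question. Convex losses can fail under label noise when the model is linear (Long & Servedio, 2010; Diakonikolas et al., 2019). Mansour et al. (2023) trace the failure in the example of Long and Servedio to the linear model class, and show that richer classes remove it. For kernel methods and adversarial labels, Daniely et al. (2014) prove sample lower bounds that are exponential in a power of the inverse margin. For neural networks, the guarantees of Ji et al. (2021) and Tepakbong et al. (2025) depend on the complexity or smoothness of the conditional distribution of the observed labels, and hence of the noise rate. We assume only that the noise rate is bounded.

As a first contribution we:

**Prove a Tower-Type Lower Bound.** For every non-robust loss in our family, we construct a problem on which all regularisation strengths simultaneously give clean error at least of order $1/\log^* n$ (Proposition 3.2). The margin is constant, the dimension is $O(\log n)$, and each label is flipped with probability either $0$ or $\delta$. Here $\delta$ is any fixed number in $(0,1/2)$. To our knowledge, no superpolynomial lower bound was known for these learners at constant margin.

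As a second contribution we:

**Show That Robustness Decides the Rate.** We prove a matching upper bound (Proposition 3.3). Robust losses attain a polynomial rate by a standard argument (Proposition 3.1). Within our family, every robust loss is therefore better in the worst case than every strictly proper loss, and no intermediate rate, such as $1/\log n$, occurs.

Several ideas in the proofs have earlier sources. The three-point configuration behind the lower bound is in the spirit of Long and Servedio (2010). Combining symmetrisation and polynomial inequalities with a noisy component of small mass is an idea of Daniely et al. (2014). That shallow networks have difficulty with radial functions is known from depth separation (Eldan & Shamir, 2016; Ongie et al., 2020). The upper bound uses the telescoping argument of Błasiok et al. (2024). The tower arises much as it does in the regularity lemma (Gowers, 1997).

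The new ingredient is a component of the data distribution that forces errors over an exponentially long range of network norms, whatever data lie on the remaining coordinates. About $\log^* n$ such components cover every norm up to the point where the network memorises flipped labels.

## 2 Preliminaries

We consider binary classification with clean label $Y\in\{-1,1\}$. The input $X$ lies in the unit ball of a Euclidean space of any finite dimension.

**Definition 2.1 (Problem class).** Let $0<\gamma\le1$ and $0<\delta<1/2$. A distribution of $(X,Y,\tilde Y)$ belongs to $\mathcal P(\gamma,\delta)$ if $Y\langle v,X\rangle\ge\gamma$ almost surely for some unit vector $v$, and
$$\mathbb P(\tilde Y=-Y\mid X=x)=\omega(x)\le\delta .$$

This is simple non-uniform label noise (Ghosh et al., 2017) with a bounded rate, also called Massart noise. The noise is *symmetric* if $\omega$ is constant. The learner observes $n$ independent copies of $(X,\tilde Y)$.

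### 2.1 Risk Minimisation With Shallow Networks

A network is a finite sum
$$N(x)=\sum_i\alpha_i(\langle w_i,x\rangle+b_i)_+ ,$$
and the *cost* of this representation is $\sum_i|\alpha_i|\,\|(w_i,b_i)\|_2$. Let $\mathcal N_B$ be the set of networks, of any width, that have a representation of cost at most $B$. We call $B>0$ the *budget*.

For a margin loss $\varphi$, the noisy risk and the empirical risk are
$$\tilde{\mathcal R}(N)=\mathbb E\,\varphi(\tilde YN(X)),\qquad \hat{\mathcal R}(N)=\frac1n\sum_{i=1}^n\varphi(\tilde Y_iN(X_i)).$$
We write $\hat N_B$ for any measurably chosen minimiser of $\hat{\mathcal R}$ over $\mathcal N_B$.

This covers weight decay on all parameters. After optimal rescaling of each neuron, half the sum of squared parameters equals the cost (Neyshabur et al., 2015). By Carathéodory's theorem, $n+1$ neurons reproduce any member of $\mathcal N_B$ on the sample within the same budget. Hence, at width at least $n+1$, every non-zero global minimiser of the weight-decay objective is an $\hat N_B$ for some $B$.

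We measure clean accuracy in two ways:
$$\operatorname{err}(N)=\mathbb P(YN(X)\le0),\qquad \operatorname{err}^*(N)=\inf_\psi\mathbb P(\psi(N(X))\ne Y).$$
The infimum is over non-decreasing $\psi:\mathbb R\to\{-1,1\}$. Thus $\operatorname{err}^*\le\operatorname{err}$, and $\operatorname{err}^*$ is the error after the best monotone recalibration. Our upper bounds concern $\operatorname{err}$ and our lower bound concerns $\operatorname{err}^*$.

### 2.2 Proper and Robust Loss Functions

**Definition 2.2 (Admissible loss).** A loss $\varphi:\mathbb R\to[0,\infty)$ is admissible if it is convex, grows at most polynomially, and is differentiable at $0$ with $\varphi'(0)<0$.

For a convex loss, the last condition is equivalent to classification calibration (Bartlett et al., 2006). At an input with noise rate $p$ and clean margin $z=YN(x)$, the point-wise risk is
$$L_p(z)=(1-p)\varphi(z)+p\,\varphi(-z).$$

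**Definition 2.3 (Robust loss).** An admissible loss is robust at level $\delta$ if some $z^*\in\mathbb R$ minimises both $L_0$ and $L_\delta$.

Such a $z^*$ minimises $L_p$ for every $p\in[0,\delta]$. This is a point-wise form of Definition 2.4 of Olmin and Lindsten (2022) for deterministic clean labels. They ask that every clean minimiser survive the noise, whereas we ask that one exist and survive.

A strictly proper loss is not robust at any level, since its optimal score determines the class probability. No differentiable admissible loss is robust either (Section A).

## 3 Main results

Throughout, $c$, $C$, $\gamma_0$ and $n_0$ denote positive constants that depend only on $\varphi$ and $\delta$. The values of $c$ and $C$ may change between occurrences. We assume $\gamma\le\gamma_0$ and $n\ge n_0$. Define
$$T_0=1/\gamma,\qquad T_{i+1}=e^{T_i},\qquad \Lambda=\min\{i\ge1:T_i\ge n\}.$$
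For fixed $\gamma$ we have $\Lambda=\log^*n+O(1)$. All proofs are in the supplementary material.

### 3.1 Robust Losses and Symmetric Noise

We first record a baseline, whose proof is standard.

**Proposition 3.1.** *In each of the following cases there is a budget $B$, depending only on $\varphi,\delta,\gamma$ and $n$, for which the stated bound holds.*

1. *If $\varphi$ is admissible and robust at level $\delta$, then $\mathbb E\operatorname{err}(\hat N_B)\le C\gamma^{-C}n^{-1/2}$ on all of $\mathcal P(\gamma,\delta)$.*
2. *If $\varphi$ is any admissible loss, the same bound holds on the problems with $\omega\equiv\delta$.*
3. *If $\varphi(z)=1/(1+e^z)$, which is mean absolute error (MAE) with a sigmoid output, then $\mathbb E\operatorname{err}(\hat N_B)\le C\gamma^{-1}n^{-1/2}\log n$ on all of $\mathcal P(\gamma,\delta)$.*

In all three cases the network never has to represent the function $\omega$.

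### 3.2 A Lower Bound for Non-Robust Losses

The next statement is our main result.

**Proposition 3.2.** *Let $\varphi$ be admissible and not robust at level $\delta$. For each $n$ there is a problem in $\mathcal P(\gamma,\delta)$ such that, with probability at least $1-1/n$,*
$$\operatorname{err}^*(N)\ge c/\Lambda$$
*for every $B>0$ and every minimiser $N$ of $\hat{\mathcal R}$ over $\mathcal N_B$. The problem has dimension at most $C\log n$, balanced classes and $\omega(x)\in\{0,\delta\}$.*

The basic component of the construction, which we call a *trap*, contains three very close concentric spheres from the same class. The first is free of noise and the other two are noisy. A non-robust loss asks for a larger margin on the first sphere than on the second.

A network can supply this cheaply, with a score that is affine in the radius. That score keeps falling and has the wrong sign on the third sphere. To bend it, the network must either pay a cost exponential in the dimension of the spheres or take huge values at other radii. Additional spheres of very small mass rule out the second option.

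The failure is not only a matter of overfitting. For all budgets $B\le n^3$, the same proof gives the same bound for the minimisers of the population risk $\tilde{\mathcal R}$. Note also that, by Proposition 3.1, *raising* the noise rate to $\delta$ everywhere would restore a polynomial rate.

### 3.3 A Matching Upper Bound

**Proposition 3.3.** *Let $\varphi$ be admissible and let $J=\max\{1,\lfloor\Lambda/2\rfloor\}$. Draw $B$ uniformly from $\{T_0,T_2,\dots,T_{2J-2}\}$, independently of the data. Then $\mathbb E\operatorname{err}(\hat N_B)\le C/\Lambda$ on all of $\mathcal P(\gamma,\delta)$.*

This bound involves neither the dimension nor any regularity of $\omega$. The accuracy of a strictly proper loss therefore converges uniformly, even though the noisy conditional distribution may be arbitrarily complex.

Let
$$\mathcal E_n=\sup_{\mathcal P(\gamma,\delta)}\ \inf_{B>0}\ \mathbb E\operatorname{err}(\hat N_B)$$
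be the worst-case error under optimal tuning. The three propositions immediately give the following.

**Corollary 3.1 (Dichotomy).** *Let $\varphi$ be admissible. If it is robust at level $\delta$, then $\mathcal E_n\le C\gamma^{-C}n^{-1/2}$. Otherwise*
$$c/\Lambda\le\mathcal E_n\le C/\Lambda .$$
*In the second case, for small $\varepsilon$, the sample size from which $\mathcal E_n\le\varepsilon$ always holds lies between $T_{\lfloor c/\varepsilon\rfloor}$ and $T_{\lceil C/\varepsilon\rceil}$.*

For fixed $\gamma$ and $\delta$, common losses behave as follows. MAE is not convex and is covered by Proposition 3.1.

| Loss | $\varphi(z)$ | Minimiser of $L_p$, $0<p<1/2$ | $\mathcal E_n$ |
|---|---|---|---|
| Cross-entropy | $\log(1+e^{-z})$ | $\log\frac{1-p}{p}$ | $\Theta(1/\log^*n)$ |
| Brier (linear output) | $(1-z)^2$ | $1-2p$ | $\Theta(1/\log^*n)$ |
| Hinge | $(1-z)_+$ | $1$ | $O(n^{-1/2})$ |
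| MAE (sigmoid output) | $1/(1+e^z)$ | $+\infty$ | $O(n^{-1/2}\log n)$ |

## 4 Discussion

The asymptotic robustness in accuracy found by Olmin and Lindsten (2022) does have a uniform, dimension-free version for shallow networks. Its exact rate, however, is $1/\log^* n$. Equality of decision boundaries cannot by itself explain good accuracy at realistic sample sizes. An explanation must use further properties of the data, the noise, the architecture or the optimiser.

They also show that strict properness and robustness are incompatible. Corollary 3.1 attaches a price to that incompatibility. An admissible loss that recovers class probabilities from clean data needs tower-many observations, in the worst case, merely to classify well from slightly noisy data.

Our results have the following limits.

- The hard problem depends on $n$, as is usual for worst-case rates, and its dimension grows logarithmically. We do not determine the rate in fixed dimension.
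- The constants are not optimised. In particular, $\gamma_0$ is very small and $n_0$ is very large.
- We treat global minimisers under norm control, and prove nothing about early-stopped trajectories.
- Deeper networks remain open, as do non-convex losses other than MAE. Depth may well help, since the correction that has exponential cost in Lemma B.4 takes only a few additional neurons if layers may be added.

## 5 Conclusion

We determined the worst-case accuracy of norm-regularised shallow networks trained with a non-robust admissible loss under bounded, simple non-uniform label noise. The error decays as $1/\log^* n$, against $O(n^{-1/2})$ for a robust loss. Strictly proper and robust losses reach the same accuracy in the limit, but within this family robustness is necessary and sufficient for approaching it with polynomially many observations.

---

# Supplementary material

## A Point-wise risks

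Let $\varphi$ be admissible. Rescaling the loss changes no minimiser, so we assume $\varphi'(0)=-1$. Then $\varphi(z)\ge\varphi(0)-z$ and $L_p'(0)=-(1-2p)$. The function $\Phi(z)=\varphi(z)+\varphi(-z)$ is even and convex, and
$$\Phi(z)\ge|z|,\qquad \delta\Phi\le L_\delta\le\Phi. \tag{1}$$
In particular, $L_\delta$ has a non-empty compact set of minimisers.

Put $a=(1-2\delta)/2$. The right derivative of a convex function is right-continuous. Hence there is $\tau\in(0,1]$ at which the right derivatives of $L_0$ and $L_\delta$ are both at most $-a$. Since $L_p$ is affine in $p$,
$$L_p(z)-L_p(z')\ge a(z'-z)\qquad\text{for }z\le z'\le\tau,\ \ 0\le p\le\delta. \tag{2}$$

If $\varphi$ were differentiable and robust, then $L_0'(z^*)=L_\delta'(z^*)=0$ would give $\varphi'(z^*)=\varphi'(-z^*)=0$. By convexity this contradicts $\varphi'(0)<0$, which proves the remark in Section 2.2.

The next lemma is the only place where the lower bound uses non-robustness.

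**Lemma A.1.** *Suppose that $\varphi$ is not robust at level $\delta$, and set $(p_0,p_1,p_2)=(0,\delta,\delta)$. There are $z_0>z_1>0>z_2$ such that the right derivatives $s_t$ of $L_{p_t}$ at $z_t$ satisfy $s_0<0$, $s_1>0$ and $s_2<0$. The functions*
$$D_t(z)=L_{p_t}(z)-L_{p_t}(z_t)-s_t(z-z_t)$$
*are non-negative, and $D_2(z)\ge D_2(0)>0$ for $z\ge0$.*

*Proof.* Let $z^+$ be the largest minimiser of $L_\delta$. By (2), $z^+\ge\tau$. The left derivative of $L_\delta$ at $z^+$ is non-positive, and $\varphi(-z)$ has slope at least $1$ for $z>0$. So the left derivative of $\varphi$ at $z^+$ is negative. Its right derivative is negative too, since otherwise $z^+$ would minimise $L_0=\varphi$.

Choose $z^+<z_1<z_0$ so close to $z^+$ that $s_0<0$. Then $s_1>0$ because $z_1>z^+$. Set $z_2=-z_1$, which gives $s_2\le L_\delta'(0)<0$.

By convexity, $D_t\ge0$ and $D_2$ is non-decreasing on $[z_2,\infty)$. If $D_2(0)=0$, then $L_\delta$ is affine on $[-z_1,0]$. Both of its convex summands are then affine there, so $\varphi$ is affine on $[-z_1,0]$ and on $[0,z_1]$. Hence $L_\delta$ is affine on $[0,z_1]$, with slope $L_\delta'(0)<0$. This contradicts $z^+<z_1$. ∎

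Define $\kappa\in(0,1)$ by $z_1=\kappa z_0+(1-\kappa)z_2$. For a triple $m=(m_0,m_1,m_2)$, let
$$\Delta(m)=m_1-\kappa m_0-(1-\kappa)m_2 .$$
The signs of the $s_t$ allow us to choose $\lambda>0$ and positive $\mu_0,\mu_1,\mu_2$ with sum one such that
$$(\mu_0s_0,\ \mu_1s_1,\ \mu_2s_2)=\lambda\,(-\kappa,\ 1,\ -(1-\kappa)).$$
Since $\Delta(z_0,z_1,z_2)=0$, every triple $m$ satisfies
$$\sum_t\mu_ts_t(m_t-z_t)=\lambda\Delta(m). \tag{3}$$
All of these quantities depend only on $\varphi$ and $\delta$.

## B Complete proofs

We use four standard facts about networks (see, e.g., Bach, 2017).

**(N1)** The set $\mathcal N_B$ is convex and invariant under orthogonal maps of the input, and $\mathcal N_B+\mathcal N_{B'}\subseteq\mathcal N_{B+B'}$. Its members are $B$-Lipschitz and bounded by $2B$ on the unit ball.

**(N2)** Consider an integral of networks of cost at most one against a signed measure of total variation at most $B$. On any finite set it agrees with a member of $\mathcal N_B$, because the restrictions of $\mathcal N_B$ form the convex hull of a compact set. By equicontinuity, it is also a uniform limit of members of $\mathcal N_B$ on the unit ball. The same compactness shows that $\hat N_B$ exists.

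**(N3)** Let $(X_i,S_i)$ be independent copies of $(X,S)$, with $\|X\|\le1$ and $S\in\{-1,1\}$. If $\ell$ is $M$-Lipschitz on $[-2B,2B]$, then
$$\mathbb E\sup_{N\in\mathcal N_B}\Big|\frac1n\sum_i\ell(S_iN(X_i))-\mathbb E\,\ell(SN(X))\Big|\le\frac{12MB}{\sqrt n}.$$
Indeed, symmetrisation and two uses of the contraction inequality bound the left side by $8MB\,\mathbb E\|n^{-1}\sum_i\epsilon_i(X_i,1)\|$, where the $\epsilon_i$ are random signs. For an admissible loss, convexity and polynomial growth allow $M\le C(1+B)^C$.

**(N4)** The network
$$H(x)=(\langle v,x\rangle/\gamma+1)_+-(\langle v,x\rangle/\gamma-1)_+-1$$
has cost at most $4/\gamma$, takes values in $[-1,1]$, and satisfies $H(X)=Y$ almost surely.

### B.1 Proof of Proposition 3.1

In cases 1 and 2, a single $z^*\ge\tau$ minimises $L_{\omega(x)}$ for all $x$. Take $B=4z^*/\gamma$, so that $z^*H\in\mathcal N_B$. By (2), the point-wise excess risk is at least $a\tau$ wherever $YN(X)\le0$. With (N3),
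$$a\tau\,\mathbb E\operatorname{err}(\hat N_B)\le\mathbb E\,\tilde{\mathcal R}(\hat N_B)-\tilde{\mathcal R}(z^*H)\le\frac{24MB}{\sqrt n}\le\frac{C\gamma^{-C}}{\sqrt n}.$$

In case 3 we have $\varphi(z)+\varphi(-z)=1$, so
$$\tilde{\mathcal R}(N)=\mathbb E\,\omega(X)+\mathbb E\big[(1-2\omega(X))\varphi(YN(X))\big].$$
The second term is at least $\frac12(1-2\delta)\operatorname{err}(N)$, and it is at most $1/n$ for $N=(\log n)H$. Take $B=4\gamma^{-1}\log n$ and apply (N3) with $M=1/4$. ∎

### B.2 Spherical averages

Let $k$ be a large integer, let $d=2k+3$, and let $U$ be uniform on the unit sphere of $\mathbb R^d$.

**Lemma B.1.** *There are distinct unit vectors $u_1,\dots,u_{2^k}\in\mathbb R^d$ with the following property. Let $N$ be a network on $\mathbb R^d$ with $\sum_i|\alpha_i|\|w_i\|\le S$ and arbitrary biases. Put*
$$F(r)=\mathbb E\,N(rU),\qquad A_rN=2^{-k}\sum_iN(ru_i).$$
*Then there is a polynomial $P$ of degree at most $d$ such that, for all $r\in[1,2]$,*
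$$|A_rN-F(r)|\le(3/4)^kS,\qquad |F(r)-rP(1/r)|\le(3/4)^kS .$$
*Moreover, $\mathbb E(\langle U,x\rangle)_+=c_k\|x\|$ with $c_k\ge1/(2d)$.*

*Proof.* Constants have the form $rP(1/r)$ and contribute no error. By linearity it is enough to treat $N(x)=(\langle w,x\rangle+b)_+$ with $\|w\|=1$.

We have $N(ru)=r(\langle w,u\rangle+b/r)_+$. Clipping $b/r$ to $[-1,1]$ changes this function on the unit sphere only by a constant. Draw the $u_i$ independently and uniformly. By (N3), some draw gives $|A_rN-F(r)|\le24\sqrt2\cdot2^{-k/2}$ for all $w$, $b$ and $r\in[1,2]$. This is at most $(3/4)^k$ for large $k$.

The variable $\langle w,U\rangle$ has density $c'(1-t^2)^k$ on $[-1,1]$. Since $(1-|t|)^k\le(1-t^2)^k\le1$, we have $1/2\le c'\le(k+1)/2$. Differentiating under the integral gives
$$F'(r)=c'\int_{-1}^1t\,\mathbb I_{rt+b>0}\,(1-t^2)^k\,dt=c_k\Big(1-\frac{b^2}{r^2}\Big)_+^{k+1},$$
where $c_k=c'/(2k+2)\in[1/(2d),1/4]$.

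If $|b|>1$, then $0\le F'\le(3/4)^k$ on $[1,2]$, so $F$ is within $(3/4)^k$ of a constant. If $|b|\le1$, then $F'$ is a polynomial in $r^{-2}$ on $[1,2]$. In that case $F$ is a linear combination of $r,1,r^{-1},r^{-3},\dots,r^{-2k-1}$, which has the required form. The case $b=0$ gives the last claim. ∎

### B.3 Traps

In this subsection and the next, $\varphi$ is not robust at level $\delta$ and all distributions have finite support. Every point of class $y$ has first coordinate $x_0=y\gamma$, so the margin condition holds.

A *trap* has four parameters: a class $y$, an integer $k$, a scale $\zeta\in(0,1/4]$ and a mass $\nu$. It owns one *tag* coordinate and a *block* of $d=2k+3$ coordinates. All other points of the support vanish on these coordinates.

For $r\in[1,2]$, the *shell* of radius $r$ consists of $2^k$ points of equal mass. They have $x_0=y\gamma$, tag $1/2$, block $\zeta ru_i$, and zeros elsewhere. Set
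$$h=d^{-11},\qquad V=d^{15},\qquad \rho=\frac1{d\,\Phi(V)}.$$
The trap consists of the following shells.

- **Core shells.** There are three, with radii $r_0=1+h$, $r_2=1+2h$ and $r_1=\kappa r_0+(1-\kappa)r_2$. Shell $t$ has mass $\nu\mu_t$ and noise rate $p_t$.
- **Guard shells.** There is one for each $r$ with $1/r=1-i/(4d^2)$, where $i=0,\dots,2d^2$. Each has mass $\nu\rho$ and noise rate $\delta$.

The radii are distinct because $2h<1/(4d^2)$. By (1), the total mass is at most $2\nu$. For a function of $r$, we let $\Delta$ act on its values at $r_0,r_1,r_2$. Then $\Delta$ vanishes on affine functions.

The trap is *well sampled* if, for each of its points and each noisy label, the empirical frequency of the pair is within a factor $1\pm d^{-2}$ of its probability.

**Lemma B.2.** *There is $k_0=k_0(\varphi,\delta)$ with the following property. Suppose that a trap with $k\ge k_0$ and $\nu\ge1/d$ is well sampled, and that*
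$$d^{16}\le\zeta B\le(4/3)^k/d .$$
*Then every minimiser $N$ of $\hat{\mathcal R}$ over $\mathcal N_B$ has $yN<0$ on a part of the trap of mass at least $\nu\mu_2/2$.*

*Proof.* We treat $y=1$. The other case follows by changing the signs of $N$ and of all labels.

Fix the coordinates outside the block at their values on the trap, and regard $N$ as a function of the block divided by $\zeta$. Lemma B.1 applies with $S=\zeta B$, so both of its errors are at most $1/d$. Let $F$, $A_r$ and $P$ be as in that lemma, and put $m_t=A_{r_t}N$. Define
$$Q(N)=\sum_t\mu_tA_{r_t}L_{p_t}(N),\qquad G(N)=\rho\sum_{\text{guards }r}A_rL_\delta(N),\qquad Q^*=\sum_t\mu_tL_{p_t}(z_t).$$
For any network, the trap contributes $\nu(Q+G)$ to $\tilde{\mathcal R}$. Since $\varphi\ge0$, its contribution to $\hat{\mathcal R}$ is within a factor $1\pm d^{-2}$ of this.

*Step 1: the core averages are almost affine.* We have $\hat{\mathcal R}(N)\le\hat{\mathcal R}(0)=\varphi(0)$ and $\nu\ge1/d$. Hence
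$$Q(N)+G(N)\le Cd. \tag{4}$$
By (1), it follows that $|m_1|,|m_2|\le Cd$. On each guard, (1), (4) and Jensen's inequality give
$$\Phi(A_rN)\le Cd/\rho=Cd^2\Phi(V).$$
For $s\ge1$ and large $d$, convexity gives $\Phi(sV)\ge s(\Phi(V)-\Phi(0))\ge s\Phi(V)/2$. Therefore $|A_rN|\le Cd^2V=Cd^{17}$, and so $|P(1/r)|\le Cd^{17}$ on each guard.

On $[1/2,1]$, Markov's polynomial inequality states that $\|P'\|_\infty\le4d^2\|P\|_\infty$ for every $P$ of degree at most $d$. Each point of this interval is within $1/(8d^2)$ of a guard value $1/r$. Thus $\|P\|_\infty\le Cd^{17}+\|P\|_\infty/2$. Two more uses of Markov's inequality give $\|P''\|_\infty\le Cd^{21}$.

The second derivative of $rP(1/r)$ is $r^{-3}P''(1/r)$, and the core radii span an interval of length $h$. Hence $|\Delta(rP(1/r))|\le Ch^2d^{21}=C/d$, and
$$|\Delta(F)|\le C/d,\qquad|\Delta(m)|\le C/d. \tag{5}$$

*Step 2: a competitor.* Average $N$ over all rotations of the block. By (N1) and (N2), the average agrees on the support with some $\bar N\in\mathcal N_B$. This network equals $F(r)$ on the shell of radius $r$. It equals $N$ on the rest of the support, where the block is zero.

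Put $\theta=d^{-2}$, and let $\xi$ be the affine function of $r$ determined by
$$(1-\theta)F(r_t)+\theta\,\xi(r_t)=z_t\qquad(t=1,2).$$
We have $|\xi(r_1)|,|\xi(r_2)|\le Cd^3$ and $r_2-r_1=\kappa h$. So both coefficients of $\xi$ are at most $Cd^{14}$ in absolute value.

On the support, the indicator of the trap is $2(x_{\rm tag})_+$, which has cost $2$. The function $\|x_{\rm block}\|/\zeta$ equals $r$ on the trap and $0$ elsewhere. By Lemma B.1 and (N2), it can be realised on the support with cost at most $2d/\zeta$.

Hence some network $N_\xi$ of cost at most $Cd^{15}/\zeta\le B$ equals $\xi(r)$ on the trap and $0$ on the rest of the support. Let
$$N'=(1-\theta)\bar N+\theta N_\xi\in\mathcal N_B .$$

*Step 3: comparison of risks.* Outside the trap, $N'=(1-\theta)N$. By convexity, the loss of each observation there rises by at most $\theta\varphi(0)$.

On core shells $1$ and $2$, the network $N'$ equals $z_1$ and $z_2$. Since $\Delta(N')=(1-\theta)\Delta(F)$, (5) shows that its value on core shell $0$ is within $C/d$ of $z_0$. Thus $Q(N')\le Q^*+C/d$.

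On a guard, write $N'=(1-\theta)A_rN+\theta e_r$, where
$$e_r=\xi(r)+\frac{1-\theta}{\theta}\big(F(r)-A_rN\big),\qquad|e_r|\le Cd^{14}+d\le V .$$
Convexity and (1) give $L_\delta(N')\le A_rL_\delta(N)+\theta\Phi(V)$. There are at most $3d^2$ guards, so $G(N')\le G(N)+3/d$.

The inequality $\hat{\mathcal R}(N)\le\hat{\mathcal R}(N')$ now yields
$$(1-d^{-2})\,\nu\,\big(Q(N)+G(N)\big)\le(1+d^{-2})\,\nu\,\big(Q^*+G(N)+C/d\big)+\theta\varphi(0).$$
Dividing by $\nu\ge1/d$ and using (4), we obtain
$$Q(N)\le Q^*+C/d. \tag{6}$$

*Step 4: errors on the outer core shell.* By the definition of $D_t$ and by (3),
$$Q(N)-Q^*=\lambda\Delta(m)+\sum_t\mu_tA_{r_t}D_t(N).$$
All $D_t$ are non-negative, so (5) and (6) give $A_{r_2}D_2(N)\le C/d$. By Lemma A.1, the fraction of shell $2$ on which $N\ge0$ is at most $C/d$. This is at most $1/2$ if $k_0$ is large enough. ∎

### B.4 Proof of Proposition 3.2

Choose $C_0\ge\max\{2,\varphi(0)/\tau\}$ such that $\varphi$ is $C_0$-Lipschitz on $[-1,1]$. Put
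$$\beta=\frac{a}{64C_0},\qquad B_1=\frac{a\tau}{16\gamma}.$$
By the choice of $\gamma_0$, we may assume that $\gamma\le a/16$ and that $B_1$ exceeds any constant needed below.

**The scales.** For $j\ge1$ define
$$k_j=\min\big\{\lfloor B_j^{1/17}\rfloor,\ \lfloor\tfrac12\log_2n\rfloor\big\},\qquad d_j=2k_j+3,\qquad\zeta_j=\frac{d_j^{16}}{B_j},\qquad B_{j+1}=B_je^{k_j/4}.$$
Let $J\ge1$ be the first index with $B_{J+1}\ge n^3$.

For large $B_1$ and $n$, we have $k_j\ge k_0$ and $\zeta_j\le3^{16}B_j^{-1/17}\le1/4$. Since $1/4<\log(4/3)$, we also have
$$d_j^{16}\le\zeta_jB\le(4/3)^{k_j}/d_j\qquad\text{for }B\in[B_j,B_{j+1}]. \tag{7}$$

Call step $j$ *capped* if $k_j=\lfloor\frac12\log_2n\rfloor$. Once a step is capped, all later steps are. An uncapped step has $B_{j+1}\ge\exp(B_j^{1/17}/5)$, so two consecutive uncapped steps give $B_{j+2}\ge e^{B_j}$.

Since $e^{B_1}\ge T_0$, the budget after $2\Lambda+2$ uncapped steps is at least $T_\Lambda\ge n$, and the next step is capped. Each capped step multiplies the budget by at least $n^{1/6}$. Hence
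$$J\le2\Lambda+20. \tag{8}$$

For $j\le J$ set
$$\nu_j=\frac\beta{32}\Big(\frac1{j^2}+\frac1J\Big).$$
We claim that $d_j\ge32j^2/\beta$, so that $\nu_j\ge1/d_j$. For uncapped steps this follows from $B_j\ge2^{j-1}B_1$ with $B_1$ large. For capped steps it follows from $d_j\ge\log_2n$ and $j\le2\Lambda+20=O(\log^*n)$ with $n$ large.

**The distribution.** For each class $y$, the support has three parts. Every point has $x_0=y\gamma$, and unspecified coordinates are zero.

1. For each $j\le J$, there is a trap with parameters $(y,k_j,\zeta_j,\nu_j)$ on its own coordinates.
2. There are $n$ *line points*, with values $i/(2n)$, $i=1,\dots,n$, on a coordinate reserved for the line points of this class. Each has mass $\beta/(8n)$ and noise rate $\delta$.
3. There are two noise-free points on a coordinate $x_1$ shared by both classes. The *light* point has $x_1=-y/2$ and mass $\beta/8$. The *heavy* point has $x_1=y/2$.

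The traps have total mass at most $4\sum_j\nu_j\le\beta/2$. The two heavy points share the remaining mass equally, and this mass is at least $1-\beta$.

The classes are balanced and all points lie in the unit ball. Since $\sum_{j<J}k_j=4\log(B_J/B_1)\le12\log n$ and $k_J\le\log n$, the dimension is $O(\log n)$.

**The good event.** With probability at least $1-1/n$, the following three statements hold.

(E1) Each heavy point has empirical frequency at least $1/2-\beta$. This follows from Hoeffding's inequality.

(E2) Every trap is well sampled. Indeed, polynomial growth of $\varphi$ gives $\rho\ge d^{-C}$. Each pair of a trap point and a label therefore has probability either zero or at least $n^{-1/2}(\log n)^{-C}$. The multiplicative Chernoff bound and a union bound over at most $n^{1/2}(\log n)^C$ pairs give the claim.

(E3) In each class, at least $\delta\beta n/20$ line points are observed exactly once, and with a flipped label. Each line point has this property with probability
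$$\frac{\delta\beta}{8}\Big(1-\frac{\beta}{8n}\Big)^{n-1}\ge\frac{\delta\beta}{10}.$$
Changing one observation changes the count by at most $2$, so McDiarmid's inequality gives the claim.

Assume (E1)–(E3), and let $N$ minimise $\hat{\mathcal R}$ over $\mathcal N_B$. We will use the following observation. If each class contains a set of mass at least $\varepsilon$ on which $YN\le0$, then $\operatorname{err}^*(N)\ge\varepsilon$. Indeed, a non-decreasing $\psi$ misclassifies the positive set if $\psi(0)=-1$, and the negative set if $\psi(0)=1$.

**Small budgets: $B\le B_1$.** Suppose that some non-decreasing $\psi$ classifies both light points correctly. Then $N$ is larger at the positive light point than at the negative one. Each heavy point is at distance $2\gamma$ from the light point of the other class. By (N1), the margins of the two heavy points therefore sum to at most $4\gamma B$. Their losses sum to at least $2\varphi(0)-4\gamma B$.

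Put $b=\min\{B,\tau\}$. Every loss value of $N$ is at least $\varphi(0)-\min\{2B,\varphi(0)\}\ge\varphi(0)-C_0b$. By (E1),
$$\hat{\mathcal R}(N)\ge\varphi(0)-2\gamma B-2\beta C_0b .$$
The network $N_0(x)=bx_1/2$ has cost at most $b\le B$ and margin $b/4$ at both heavy points. By (2) and (E1),
$$\hat{\mathcal R}(N_0)\le\varphi(0)-(1-2\beta)ab/4+2\beta C_0b .$$
Our choices give $2\gamma B\le ab/8$, $4\beta C_0=a/16$ and $(1-2\beta)/4\ge1/5$. Since $1/5>1/8+1/16$, we get $\hat{\mathcal R}(N_0)<\hat{\mathcal R}(N)$, a contradiction. Hence $\operatorname{err}^*(N)\ge\beta/8$.

**Intermediate budgets: $B_1\le B\le B_{J+1}$.** Choose $j\le J$ with $B\in[B_j,B_{j+1}]$. By (7) and (E2), Lemma B.2 applies to trap $j$ of each class. With (8),
$$\operatorname{err}^*(N)\ge\frac{\nu_j\mu_2}2\ge\frac{\beta\mu_2}{64J}\ge\frac c\Lambda .$$

**Large budgets: $B\ge n^3$.** Let $x$ be one of the points in (E3), with class $y$ and index $i$. Suppose that $yN(x)>0$. If $t$ denotes the coordinate of these line points, then
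$$N_x=(2nt-i+1)_+-2(2nt-i)_++(2nt-i-1)_+$$
equals $1$ at $x$ and $0$ on the rest of the support. Its cost is at most $12n$.

By (2), subtracting $y\tau N_x$ from $N$ lowers the empirical risk by at least $a\tau/n$. With $\theta=12n/B$, the network $N'=(1-\theta)(N-y\tau N_x)$ belongs to $\mathcal N_B$. By convexity,
$$\hat{\mathcal R}(N')\le\hat{\mathcal R}(N)-\frac{a\tau}n+\frac{12\varphi(0)}{n^2}<\hat{\mathcal R}(N)$$
for large $n$, a contradiction. So $YN\le0$ at all points in (E3), and $\operatorname{err}^*(N)\ge\delta\beta^2/160$.

The three ranges cover every $B>0$, and $\Lambda\ge1$. This proves the proposition. ∎

The first two ranges use only (E1) and (E2), which also hold with probabilities in place of empirical frequencies. This proves the statement about population minimisers in Section 3.2.

### B.5 Proof of Proposition 3.3

We first need a crude version of the Fourier approximation argument of Barron (1993).

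**Lemma B.3.** *Let $M\ge2$, and let $f$ be $M$-Lipschitz and bounded by $M$ on the ball of radius $2$ in $\mathbb R^m$. Then some network of cost at most $(mM)^{Cm}$ is within $1/M$ of $f$ on the unit ball. Here $C$ is absolute.*

*Proof.* Multiply $f$ by $\min\{1,(2-\|x\|)_+\}$ and extend it by zero. The result $f_1$ is $2M$-Lipschitz and satisfies $\|f_1\|_{L^1}\le4^mM$.

Convolve $f_1$ with a Gaussian of covariance $\sigma^2I$, where $\sigma=1/(4M^2\sqrt m)$. This changes it by at most $2M\sigma\sqrt m=1/(2M)$. The convolution equals
$$(2\pi\sigma^2)^{-m/2}\int f_1(u)\,\mathbb E\cos\langle W,x-u\rangle\,du ,$$
where $W$ is a centred Gaussian vector with covariance $\sigma^{-2}I$.

For a smooth function $q$ on $[-1,1]$, Taylor's formula reads
$$q(t)=q(-1)+q'(-1)(t+1)_++\int_{-1}^1q''(s)(t-s)_+\,ds .$$
So, on the unit ball, $\cos(\langle w,x\rangle+b)$ is an integral of unit-cost neurons with total variation at most $C(1+\|w\|^2)$. The convolution is therefore such an integral too, with total variation at most
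$$C\,4^mM\sigma^{-m}(1+m/\sigma^2)\le(mM)^{Cm}.$$
Apply (N2) with accuracy $1/(2M)$. ∎

The next lemma converts classification errors into a decrease of the noisy risk.

**Lemma B.4.** *For every problem in $\mathcal P(\gamma,\delta)$, every $B\ge1/\gamma$ and every $N\in\mathcal N_B$, there is a network $N'$ of cost at most $\exp(B^C)$ with*
$$\tilde{\mathcal R}(N')\le\tilde{\mathcal R}(N)-a\tau\operatorname{err}(N)+2/B .$$

*Proof.* With $H$ from (N4), define $\Gamma N=N+H\cdot(\tau-HN)_+$. Almost surely,
$$Y\,(\Gamma N)(X)=\max\{YN(X),\tau\}. \tag{9}$$
By (2), it follows that $\tilde{\mathcal R}(\Gamma N)\le\tilde{\mathcal R}(N)-a\tau\operatorname{err}(N)$. It remains to approximate $\Gamma N$ by a network.

Let $M\in[1,B^C]$ be a Lipschitz constant of $\varphi$ on $[-3B,3B]$. We use Maurey's sampling argument. The network $N$ is the expectation of a random neuron of cost at most $B$. The average of $m$ independent copies has expected squared $L^2$ error at most $4B^2/m$.

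With $m=\lceil4B^4M^2\rceil$, some $N_m\in\mathcal N_B$ with $m$ neurons therefore satisfies $\mathbb E|N(X)-N_m(X)|\le1/(BM)$. By (9), $\tilde{\mathcal R}(\Gamma N_m)\le\tilde{\mathcal R}(\Gamma N)+1/B$.

The function $\Gamma N_m$ depends only on the projection of $x$ onto a subspace of dimension at most $m+1$. On the ball of radius $2$, it is bounded by $CB$ and is $CB^2$-Lipschitz. Apply Lemma B.3 on that subspace with parameter $CB^2M$. This gives a network $N'$ of cost at most $\exp(B^C)$ that is within $1/(BM)$ of $\Gamma N_m$ on the unit ball.

Almost surely, all margins involved lie in $[-3B,3B]$. Hence $\tilde{\mathcal R}(N')\le\tilde{\mathcal R}(\Gamma N_m)+1/B$. ∎

We now prove Proposition 3.3. The claim is trivial if $\Lambda=1$, so let $\Lambda\ge2$ and $J=\lfloor\Lambda/2\rfloor$. Put
$$B_j=T_{2j},\qquad R_j=\inf_{N\in\mathcal N_{B_j}}\tilde{\mathcal R}(N)\in[0,\varphi(0)].$$
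Since $\gamma_0$ is small, $B_{j+1}=\exp(\exp B_j)\ge\exp(B_j^C)$.

For $0\le j<J$ we have $1\le2j+1<\Lambda$, and therefore $n>T_{2j+1}=e^{B_j}$. By (N3),
$$\mathbb E\,\tilde{\mathcal R}(\hat N_{B_j})\le R_j+CB_j^Cn^{-1/2}\le R_j+C/B_j .$$
Apply Lemma B.4 to $\hat N_{B_j}$. The resulting network has risk at least $R_{j+1}$, so
$$a\tau\,\mathbb E\operatorname{err}(\hat N_{B_j})\le R_j-R_{j+1}+C/B_j .$$
Summing over $j=0,\dots,J-1$ and using $\sum_j1/B_j\le C$ gives
$$\frac1J\sum_{j=0}^{J-1}\mathbb E\operatorname{err}(\hat N_{B_j})\le\frac{\varphi(0)+C}{a\tau J}\le\frac C\Lambda .\qquad∎$$
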